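# ACCUMULATION POINTS OF THE ITERATIVE REWEIGHTED ALGORITHM FOR POISSONIAN IMAGE RESTORATION: A PROOF BY REARRANGEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex total variation models for images with Poisson noise can be treated by solving a sequence of weighted convex problems. Jeong, Jung, and Yun proved that an accumulation point of such an iterative reweighted algorithm is stationary, provided that its discrete gradient and Hessian are nonzero. We give a short proof of their theorem. The iterates between two visits near the accumulation point are closed into a cycle, and the rearrangement inequality eliminates the intermediate ones. The proof needs no auxiliary variables, no majorization, and no decreasing sequence of objective values. It also covers the algorithm with a fixed positive smoothing parameter, whose accumulation points are stationary for the smoothed model.

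2020 *Mathematics Subject Classification.* 90C26, 49M37.

*Key words and phrases.* Iterative reweighted algorithm, Poisson image restoration, rearrangement inequality, stationary point.

## 1. Introduction

When an image $u\in\Re^n$ is recorded by a photon counting device, the data $b\in\Re^n_+$ are commonly modeled as Poisson variables with mean $Au$, where the matrix $A$ describes the blur. Up to a constant, the negative log-likelihood is

$$f(u)=\langle \mathbf 1,Au\rangle-\langle b,\log(Au)\rangle .$$

The image is sought in a box $U=[\upsilon,C]^n$ with $0<\upsilon\le C<\infty$. As usual, $Au$ is assumed to have positive entries for $u\in U$, so that $f$ is defined and differentiable near $U$.

For Gaussian noise, Oh et al. [7] combined non-convex first and second order total variation (TV) penalties, in order to keep edges without creating staircases. Jeong, Jung, and Yun [3] carried this regularizer over to Poisson data. They considered

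$$\min_{u\in U}\ f(u)+c_1(\|\nabla u\|+\eta)^{\alpha_1}+c_2(\|\nabla^2u\|+\eta)^{\alpha_2}, \tag{1}$$

where $c_1,c_2\ge0$ and $0<\alpha_1,\alpha_2<1$. The case $\eta=0$ is their non-convex weighted total variation (NWTV) model, and $\eta>0$ gives its smoothed approximation. Their main result [3, Theorem 2.1] concerns an iterative reweighted algorithm (IRA) whose smoothing parameter decreases to zero. It states that every accumulation point $u^*$ with $\nabla u^*\ne0$ and $\nabla^2u^*\ne0$ is stationary for the NWTV model.

Results of this kind are usually proved by descent. The proof in [3] introduces auxiliary variables and treats IRA as a block Gauss–Seidel method. Lu [4, Theorem 3.1] had used a similar device for $\ell_p$ regularization with fixed smoothing. Other analyses of reweighted methods are given in [1, 6, 13], and a recent descent analysis for smoothed non-convex TV is given in [5]. The shortest earlier arguments that we know are the majorization argument of Razaviyayn, Hong, and Luo [10, Theorem 1] and the closely related telescoping argument of Yurtsever and Sra [14, Lemma 2.1]. Both can be adapted to IRA. They bound the non-convex objective by a surrogate and follow its decreasing values along the iteration.

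In this paper, we prove the theorem of [3] without evaluating the objective of (1) at all. Apart from their nonnegativity and continuity, we use one property of the weights: a larger variation receives a smaller weight. This property gives an inequality between any two iterates, and one passage to the limit finishes the proof.

The tool is a special case of the classical rearrangement inequality [2, Theorem 368], whose short proof we include. It expresses the cyclic monotonicity, in the sense of Rockafellar [11, Section 24], of monotone functions of one variable. The idea of using cyclic monotonicity to restrict the periods and limit behavior of an iteration appears in the work of Poljak and Turzík [9] and Pelant, Poljak, and Turzík [8]. We are not aware of an earlier proof of stationarity for reweighted algorithms along the present lines.

Throughout, $\nabla u$ and $\nabla^2u$ are the finite difference gradient and Hessian of the image $u$. Only their linearity matters. We put

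$$g_1(u)=\|\nabla u\|,\qquad g_2(u)=\|\nabla^2u\|.$$

The norms are arbitrary, so both the Euclidean norm and the sum of pixelwise Euclidean norms are allowed. We write $\nabla f$ for the ordinary gradient of $f$, $\partial$ for the convex subdifferential, and $N_U$ for the normal cone to $U$.

## 2. Iterative reweighted algorithm

In this section, we recall the algorithm and prove the theorem on its accumulation points. Let $u^0\in U$ and $\eta^0\ge\eta^1\ge\cdots\ge0$, and write $\eta^*=\lim_k\eta^k$.

---

**Algorithm 1** IRA

For $k=0,1,\dots$:

1. Set $t_i^k=g_i(u^k)+\eta^k$ and $w_i^k=c_i\alpha_i(t_i^k)^{\alpha_i-1}$ for $i=1,2$.
2. Choose any $u^{k+1}\in\arg\min_{u\in U}\ f(u)+w_1^kg_1(u)+w_2^kg_2(u)$.

---

The iteration is defined as long as $t_1^k,t_2^k>0$, which is automatic when $\eta^k>0$. The two versions in [3] are $\eta^{k+1}=\nu\eta^k$ with $0<\nu<1$, and $\eta^k=\bar\eta>0$ for all $k$.

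As in [3], a point $\hat u\in U$ with $g_i(\hat u)+\eta>0$ for $i=1,2$ is called *stationary* for (1) if

$$0\in\nabla f(\hat u)+w_1\partial g_1(\hat u)+w_2\partial g_2(\hat u)+N_U(\hat u) \tag{2}$$

holds with $w_i=c_i\alpha_i(g_i(\hat u)+\eta)^{\alpha_i-1}$. For fixed $w_1,w_2\ge0$, every minimizer $\hat u$ of the convex function $f+w_1g_1+w_2g_2$ over $U$ satisfies (2). This is Fermat's rule together with the subdifferential sum rule; see [12, Theorem 10.1] and [11, Theorem 23.8].

We use the rearrangement inequality in the following form.

**Lemma 2.1.** *Let $s_1,\dots,s_N>0$, let $s_{N+1}=s_1$, and let $\omega:(0,\infty)\to\Re$ be non-increasing. Then*

$$\sum_{k=1}^N\omega(s_k)(s_{k+1}-s_k)\ge0 .$$

*Proof.* For $N=1$ the sum is zero. For $N\ge2$, delete a largest entry $s_m$ from the cycle, and join its predecessor $s_j$ to its successor $s_l$. This lowers the sum by $(\omega(s_j)-\omega(s_m))(s_m-s_l)\ge0$, and induction applies. □

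Part (a) of the next theorem is [3, Theorem 2.1], and part (b) is [3, Theorem 2.4].

**Theorem 2.2.** *Let $u^*$ be an accumulation point of a sequence $\{u^k\}$ generated by Algorithm 1. If $g_i(u^*)+\eta^*>0$ for $i=1,2$, then $u^*$ is stationary for* (1) *with $\eta=\eta^*$. In particular:*

(a) *If $\eta^k\to0$, $\nabla u^*\ne0$, and $\nabla^2u^*\ne0$, then $u^*$ is stationary for the NWTV model.*

(b) *If $\eta^k=\bar\eta>0$ for all $k$, then every accumulation point is stationary for* (1) *with $\eta=\bar\eta$.*

*Proof.* Write $x^k=(u^k,\eta^k)$ and

$$L_k(u,\eta)=f(u)+\sum_i w_i^k\,(g_i(u)+\eta),$$

so that $L_k(x^j)=f(u^j)+\sum_iw_i^kt_i^j$. Since $\eta^{k+1}\le\eta^k$ and $w_i^k\ge0$, Step 2 gives

$$L_k(x^{k+1})\le L_k(v,\eta^k)\qquad\text{for all }v\in U. \tag{3}$$

Let $p<q$. For each $i$, apply Lemma 2.1 to $t_i^p,\dots,t_i^q$ with $\omega(s)=c_i\alpha_is^{\alpha_i-1}$. Summing over $i$ and adding $f(u^p)+\dots+f(u^q)$ to both sides, we obtain

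$$\sum_{k=p}^{q}L_k(x^k)\le\sum_{k=p}^{q-1}L_k(x^{k+1})+L_q(x^p).$$

By (3) with $v=u^k$, we have $L_k(x^{k+1})\le L_k(x^k)$, so the terms with $p<k<q$ may be dropped from both sides. Applying (3) to the term $k=p$ leaves

$$L_p(x^p)+L_q(x^q)\le L_p(v,\eta^p)+L_q(x^p)\qquad\text{for all }v\in U. \tag{4}$$

Now let $p<q$ tend to infinity along a subsequence on which $u^k\to u^*\in U$. Then $x^p$ and $x^q$ both tend to $x^*=(u^*,\eta^*)$. Since $g_i(u^*)+\eta^*>0$, the weights $w_i^p$ and $w_i^q$ both tend to $w_i^*=c_i\alpha_i(g_i(u^*)+\eta^*)^{\alpha_i-1}$. With $L_*$ defined by these weights, (4) becomes

$$2L_*(x^*)\le L_*(v,\eta^*)+L_*(x^*)\qquad\text{for all }v\in U.$$

Thus $u^*$ minimizes $f+w_1^*g_1+w_2^*g_2$ over $U$, and (2) holds at $u^*$ with the weights $w_i^*$. □

*Remark 2.3.* The proof applies unchanged to any function $f$ that is differentiable near $U$, which is the generality noted in [3, Remark 2.6]. Indeed, only continuity of $f$ is used to show that $u^*$ is a minimizer, and (2) remains a necessary condition when $f$ is not convex [12, Theorem 10.1]. Likewise, $g_1,g_2$ may be replaced by any finite family of convex functions $g_i:\Re^n\to[0,\infty)$, for example one for each pixel, provided that $g_i(u^*)+\eta^*>0$ for every $i$.

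*Remark 2.4.* In practice, Step 2 is carried out by an inner iteration. Suppose that $u^{k+1}\in U$ attains the minimum value only up to an error $\varepsilon_k\ge0$, where $\sum_k\varepsilon_k<\infty$. Then the right side of (3) gains $\varepsilon_k$, and that of (4) gains $\varepsilon_p+\dots+\varepsilon_{q-1}$, which tends to zero. Hence Theorem 2.2 still holds.

*Remark 2.5.* The denoising result [3, Theorem 2.3] assumes that $u^k\to u^*$ with $\nabla u^*\ne0$ and $\nabla^2u^*\ne0$, so it is a special case of Theorem 2.2(a). Convergence of the entire sequence, asserted in [3, Theorem 2.5] for $A=I$ and fixed smoothing, is a separate question, and we make no claim about it. The argument in [3] infers it from $\|u^{k+1}-u^k\|\to0$ and the compactness of $U$, which by themselves do not imply convergence.

## 3. Comparison with descent proofs

In this section, we describe which steps of the earlier proofs have been removed. Like ours, those proofs begin with the minimality of $u^{k+1}$ and end with an optimality condition for a limiting subproblem. The difference lies in between.

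The proof in [3] introduces two auxiliary variables and a function of three blocks, solves for the auxiliary block, and identifies the resulting Gauss–Seidel method with IRA. It then proves a descent inequality for each block and identifies the limits of two interlaced sequences of values. None of these steps occurs in Section 2.

The theorem in [10] is stated for a fixed objective and an everywhere continuous surrogate, whereas here the smoothing varies and the weights may be unbounded. Its proof can nevertheless be adapted as follows. Let $E(u,\eta)$ be the objective of (1), and form the surrogate $M_k=L_k+E(x^k)-L_k(x^k)$. Identify the weights as derivatives of the concave penalties, and deduce $E\le M_k$ from the tangent inequality. Conclude that $\{E(x^k)\}$ is non-increasing, and pass to the limit in $E(x^q)\le M_p(v,\eta^p)$ for $p<q$.

This adaptation is also short, and our saving over it lies in the ingredients more than in the number of lines. The functions $E$ and $M_k$, the differential relation between penalties and weights, the majorization, and the monotone sequence are all dispensed with. In their place stands Lemma 2.1, which involves only the ordering of finitely many numbers. Every estimate in the proof of Theorem 2.2 concerns the functions $L_k$ that the algorithm itself minimizes.

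The two approaches are related by Rockafellar's theorem that a mapping is cyclically monotone exactly when its graph is contained in the subdifferential of a closed proper convex function [11, Theorem 24.8]. Descent proofs work with such a potential, while our proof works directly with the cycles. The potential remains useful for other questions, such as the complexity bounds in [14], but the theorem of [3] can be proved without introducing it.

## 4. Conclusion

We have given a short proof that the accumulation points of IRA with nonzero discrete gradient and Hessian are stationary for the NWTV model. The rearrangement inequality reduces any stretch of the iteration to inequality (4) between its endpoints, and the theorem follows when both endpoints approach the same point. The same argument gives stationarity for the smoothed model when the smoothing parameter has a positive limit, and it tolerates summable errors in the subproblems.
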